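# Strong convergence of explicit extragradient algorithms for nonmonotone equilibrium problems under a planar trace condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study equilibrium problems on a bounded closed convex subset of a Hilbert space. The bifunction is a smooth term, convex in its second variable, plus a convex cost difference. We call the problem $k$-trace monotone with modulus $\gamma$ if the derivative of its associated Lipschitz operator has trace at least $k\gamma$ on every $k$-dimensional plane. The case $k=1$ is ordinary monotonicity.

For $k=2$ and $\gamma>0$, we prove that the inertial subgradient extragradient algorithm, with a small constant step-size and constant inertia at most $1/4$, converges strongly to a solution. Its best residual after $n$ steps is $O(n^{-1/2})$, independently of the dimension. We assume no pseudomonotonicity, Minty condition, potential or weak continuity, and the existence of a solution is part of the conclusion. For $k=2$ and $\gamma=0$, a regularized version has dimension-free polynomial complexity.

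The order two cannot be raised to three. For $k=3$ and $\gamma>0$ there may be no solution in $\ell^2$, and in $\mathbb R^d$ every randomized algorithm needs, in the worst case, exponentially many operator evaluations to reach a fixed accuracy.

**MSC:** 65K15; 47H05; 47H10; 90C33; 90C60

**Keywords:** Equilibrium problem; Extragradient method; Nonmonotone operator; Area contraction; Oracle complexity; Nash–Cournot model

## 1 Introduction

The equilibrium problem (shortly, *EP*) of Blum and Oettli [1] gives a common form to variational inequalities, fixed point problems and Nash games. Korpelevich's extragradient method [2] was adapted to it in [3], and an explicit step-size rule was introduced in [4]. Rehman, Kumam, Cho and Yordsorn [5] combined that rule with the half-space step of [6] and an inertial term. They proved weak convergence for pseudomonotone bifunctions under a Lipschitz-type condition and weak upper semicontinuity. Later work has relaxed the conditions on the inertia [7] and, for monotone variational inequalities, on the Lipschitz constant [8].

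Market models need not be monotone [9], so it matters how far these algorithms reach. Two approaches are well known. The first requires a potential, which the iterates decrease. The second requires a solution that attracts the iterates from everywhere. Such a solution is supplied by pseudomonotonicity, by the Minty condition [10, 11], or by the weak Minty condition [12, 13]. All three conditions fail once the operator has two nondegenerate interior zeros (see Sect. 6.3). Without any structure, finding a solution takes exponentially many evaluations [14].

The theory of differential equations offers a third mechanism, the contraction of areas, which goes back to Bendixson and to Hartman and Olech [15]. Smith [16] proved that bounded trajectories of $\dot x=-F(x)$ in $\mathbb R^d$ converge if $F$ is $C^1$ and the two smallest eigenvalues of its symmetrized Jacobian have a positive sum. Li and Muldowney [17, 18] developed this theory by transporting surfaces that span closed curves; see [19] for a recent account. These convergence theorems rest on the closing lemma. They concern smooth finite-dimensional flows without projections, and they give no rate.

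This paper turns that mechanism into a theory for explicit algorithms and shows where it ends.

- Under the planar trace condition with a positive modulus, the algorithms of [5] converge strongly on every bounded closed convex set, provided the step-size is small and the inertia is constant. The bifunction is smooth up to a convex cost, which may be nonsmooth. The residual bound is dimension-free (Theorem 3.1).
- With modulus zero, a class that contains all monotone Lipschitz variational inequalities on such sets, the complexity remains polynomial (Theorem 4.1).
- Under the same condition on three-dimensional planes, no algorithm has a dimension-free guarantee (Theorem 5.1).

To our knowledge these results are new. The planar class and the pseudomonotone class are incomparable.

The trace condition and the use of spanning surfaces come from [15–18], and the computation in Lemma 3.2 follows Alvarez and Attouch [20]. The hard example uses the fan of triangles of Lin and Sternfeld [21], hidden along random directions as in [22]. The main new tools are an isoperimetric inequality for every finite segment of the iteration (Lemmas 3.3 and 3.4) and a convergence criterion that needs no compactness (Lemma 2.4).

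Section 2 contains the definitions and geometric lemmas. Section 3 presents the algorithm and its convergence theorem, and Sect. 4 gives two modifications. Section 5 proves the lower bound. Section 6 discusses equilibrium models.

## 2 Preliminaries

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathbb H$. We write $P_C$, $N_C$ and $\iota_C$ for its projection, normal cone and indicator function. Proximal maps of convex functions are nonexpansive. A Lipschitz map from $\mathbb R^k$ into $\mathbb H$ is differentiable almost everywhere (Rademacher's theorem, see [23]).

**Definition 2.1** The problem (*EP*) for $f:\mathbb H\times\mathbb H\to\mathbb R$ is to find $p\in C$ such that $f(p,z)\ge0$ for all $z\in C$. The *residual* of $y\in C$ is
$$\operatorname{res}(y)=\inf\{\varepsilon\ge0: f(y,z)\ge-\varepsilon\|z-y\|\ \ \forall z\in C\}.$$

**Definition 2.2** A Lipschitz map $F:\mathbb H\to\mathbb H$ is *$k$-trace monotone on $C$ with modulus $\gamma$* if, for every $k$-dimensional affine subspace $\Pi$ with orthonormal directions $v_1,\dots,v_k$,
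$$\sum_{i=1}^k\langle\partial_{v_i}F(x),v_i\rangle\ge k\gamma\quad\text{for almost every }x\in\Pi\cap C .$$

*Remark 2.1* For $k=1$ this is monotonicity with modulus $\gamma$. By averaging, order $k$ implies order $k+1$. For a $C^1$ map on a convex body in $\mathbb R^d$, the condition says that the $k$ smallest eigenvalues of $\frac12(DF+DF^T)$ have mean at least $\gamma$. Thus order two permits a negative eigenvalue whose direction changes from point to point.

**Assumption 2.1** The bifunction is $f(x,y)=\varphi(x,y)+g(y)-g(x)$, and the following hold.

- $(A_1)$ $C$ has diameter $D\in(0,\infty)$, and $g:\mathbb H\to\mathbb R$ is convex and continuous.
- $(A_2)$ $\varphi(x,x)=0$, the function $\varphi(x,\cdot)$ is convex and differentiable, and
$$\|\nabla_2\varphi(x,y)-\nabla_2\varphi(x',y')\|\le L\max\{\|x-x'\|,\|y-y'\|\}.$$
- $(A_3)$ $F(x):=\nabla_2\varphi(x,x)$ is 2-trace monotone on $C$ with modulus $\gamma\in(0,L]$.

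We put $G=g+\iota_C$ and $\kappa=L/\gamma$. The choice $\varphi(x,y)=\langle F(x),y-x\rangle$ gives mixed variational inequalities. Integrating $(A_2)$ along $[y,z]$ gives the Lipschitz-type condition
$$f(x,z)-f(x,y)-f(y,z)\le L\|x-y\|\,\|y-z\|. \tag{1}$$

**Definition 2.3** A *chain* is a finite formal integer combination of oriented segments in $C$, with $[q,p]=-[p,q]$ and $[p,p]=0$. A triangle, possibly degenerate, has boundary $\partial[p,q,r]=[p,q]+[q,r]+[r,p]$. For a sum $\Gamma$ of closed polygons, set
$$\operatorname{Fill}(\Gamma)=\inf\Big\{\sum_k\operatorname{area}(T_k):\ \sum_k\partial T_k=\Gamma\Big\},$$
where the infimum is over finite families of triangles in $C$. This quantity is finite, even and subadditive.

**Lemma 2.1** *If $F$ is $L$-Lipschitz and $\sigma,\psi:\mathbb H\to\mathbb R$ are 1-Lipschitz, then*
$$\Big|\int_\Gamma\langle F(x),dx\rangle\Big|\le2L\operatorname{Fill}(\Gamma),\qquad\Big|\int_\Gamma\sigma\,d\psi\Big|\le\operatorname{Fill}(\Gamma).$$

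*Proof* It suffices to bound each integral over $\partial T$ by the corresponding multiple of $\operatorname{area}(T)$. For a degenerate triangle both integrals vanish. Otherwise, mollify in the plane of $T$, apply Green's formula and pass to the limit. □

**Lemma 2.2** *Let all vertices below belong to $C$.*

(i) *If a polygonal line $P$ from $p$ to $q$ has length at most $\rho$, then*
$$\operatorname{Fill}(P-[p,q])\le\rho\sqrt{\rho^2-\|p-q\|^2}.$$

(ii) *If $\Gamma,\Gamma'$ are closed polygons with cyclically indexed vertices $p_k,p_k'$, then*
$$\operatorname{Fill}(\Gamma-\Gamma')\le\sum_k\big(\|p_k-p_{k-1}\|+\|p'_{k+1}-p'_k\|\big)\|p_k-p'_k\|.$$

*Proof* (i) Split each edge vector $v$ into its components $v^\parallel,v^\perp$ relative to a line through $p$ and $q$. Minkowski's inequality gives
$$s:=\sum\|v^\perp\|\le\sqrt{\rho^2-\|p-q\|^2}.$$
Join every edge to $p$. If the edge starts at $p+z$, the resulting triangle has area
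$$\tfrac12\|z\wedge v^\perp+z^\perp\wedge v^\parallel\|\le\tfrac12(\rho\|v^\perp\|+s\|v\|).$$
These areas sum to at most $\rho s$.

(ii) Use the triangles $[p_k,p_{k+1},p'_{k+1}]$ and $[p_k,p'_{k+1},p'_k]$. □

For a map $\Phi:C\to C$, let $\Phi_N\Gamma$ be the chain obtained by dividing each segment of $\Gamma$ into $N$ equal parts and applying $\Phi$ to the vertices.

**Lemma 2.3** *Let Assumption 2.1 hold, let $0<\tau\le\gamma/L^2$, and put $\Phi=\operatorname{prox}_{\tau G}\circ(I-\tau F)$. Then $\Phi$ is $(1+\tau L)$-Lipschitz and*
$$\limsup_{N\to\infty}\operatorname{Fill}(\Phi_N\Gamma)\le(1-\tau\gamma)\operatorname{Fill}(\Gamma).$$

*Proof* The Lipschitz bound is immediate. Parametrize a triangle $T\subset C$ affinely over a fixed plane triangle, and divide the latter into $N^2$ congruent triangles. Mapping the vertices by $\Phi$ gives a filling of $\Phi_N\partial T$. By Rademacher's theorem and dominated convergence, its area tends to the integral of the two-dimensional Jacobian of the parametrized map.

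This Jacobian vanishes if $T$ is degenerate. Otherwise, take an orthonormal basis $v_1,v_2$ of the directions of $T$. Since the proximal map is nonexpansive, almost everywhere on $T$ we have
$$\|\partial_{v_1}\Phi\wedge\partial_{v_2}\Phi\|\le\tfrac12\sum_{i=1}^2\|v_i-\tau\partial_{v_i}F\|^2\le1-2\tau\gamma+\tau^2L^2\le1-\tau\gamma .$$
Sum over the triangles of a filling of $\Gamma$ and take the infimum. □

For a sequence $\{y_n\}\subset C$ and $i<j$, let $\Gamma_{ij}$ be the closed polygon $y_i,y_{i+1},\dots,y_j,y_i$. The next lemma takes the place of Opial's lemma.

**Lemma 2.4** *Let $C$ be bounded, and let $\{\delta_n\}$ be a bounded sequence with $\delta_n\ge\|y_{n+1}-y_n\|$. Suppose that, for some $K\ge1$ and all $i<j$,*
$$\operatorname{Fill}(\Gamma_{ij})+\sum_{n=i}^j\delta_n^2\le K^2\big(\|y_i-y_j\|+\delta_i+\delta_j\big)^2. \tag{2}$$
*Then $\{y_n\}$ converges strongly.*

*Proof* The right side of (2) is bounded. Hence $\sum\delta_n^2<\infty$ and $\sup_{i<j}\operatorname{Fill}(\Gamma_{ij})<\infty$. For $i\le j$ put
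$$m(i,j)=\|y_i-y_j\|+\Big(\sum_{n=i}^j\delta_n^2\Big)^{1/2}.$$
Then
$$\operatorname{Fill}(\Gamma_{ij})\le4K^2m(i,j)^2,\qquad m(i,j)\le2K(\|y_i-y_j\|+\delta_i+\delta_j). \tag{3}$$
The second inequality also holds for $i=j$.

*Step 1.* With $M=500K^3$, we claim that
$$\|y_i-y_k\|\le M\,m(i,j)\qquad(i\le k\le j). \tag{4}$$
Suppose that (4) fails for $(i_0,k,j_0)$. Choose $i\in[i_0,k]$ and $j\in[k,j_0]$ to maximize $\|y_i-y_k\|-M\,m(i,j)$, and write $m=m(i,j)$. Then $\|y_i-y_k\|>Mm$, which forces $i<k$ and $m>0$. Put $\rho=m/(20K)$.

If $i\le p\le k\le q\le j$ and $\|y_p-y_i\|\le Mm/2$, maximality gives $m(p,q)\ge m/2$. By (3),
$$\|y_p-y_q\|+\delta_p+\delta_q\ge5\rho. \tag{5}$$

Call an edge $[y_n,y_{n+1}]$ with $i\le n<j$ *short* if $\delta_n\le\rho$. The other edges have total length at most $\rho^{-1}\sum_{n=i}^j\delta_n^2\le20Km$. Let $Z$ be the union of the short edges with $n\ge k$, and set
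$$\sigma=\min\{\rho,\operatorname{dist}(\cdot,Z)\},\qquad\psi=\min\{\|\cdot-y_i\|,Mm/4\},$$
with $\sigma\equiv\rho$ if $Z$ is empty.

Consider a short edge with index $p<k$. If $\|y_p-y_i\|>Mm/2$, then $\psi$ is constant on it. Otherwise, (5) shows that its distance from $Z$ is at least $\rho$, so $\sigma=\rho$ on it. In both cases its contribution to $\int\sigma\,d\psi$ is $\rho(\psi(y_{p+1})-\psi(y_p))$.

The short edges in $Z$ contribute zero, and the closing side has length at most $m$. Since $0\le\sigma\le\rho$ and $\psi(y_k)-\psi(y_i)=Mm/4$, we obtain
$$\int_{\Gamma_{ij}}\sigma\,d\psi\ge\rho\,(Mm/4-20Km-m)>4K^2m^2 .$$
This contradicts Lemma 2.1 and (3), and proves (4).

*Step 2.* Suppose that $\{y_n\}$ is not Cauchy. Then there are $\varepsilon>0$ and indices $n_0<n_1<\cdots$ with $\|y_{n_{t+1}}-y_{n_t}\|\ge\varepsilon$. We may take $n_0$ so large that $\sum_{n\ge n_0}\delta_n^2\le\rho^2$, where now $\rho=\varepsilon/(8M)$.

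Let $P_t$ be the polygonal arc from $y_{n_t}$ to $y_{n_{t+1}}$. Let $y_i$ and $y_j$ be vertices of $P_t$ and $P_{t'}$, with $t'\ge t+2$. Applying (4) at $k=n_{t+1}$ and at $k=n_{t+2}$ gives $\varepsilon\le2M\,m(i,j)$. Hence $\|y_i-y_j\|\ge3\rho$, and therefore $\operatorname{dist}(P_t,P_{t'})\ge\rho$. Set
$$\sigma=\min\Big\{\rho,\operatorname{dist}\Big(\cdot,\bigcup_tP_{4t}\Big)\Big\},\qquad\psi=\min\Big\{\rho,\operatorname{dist}\Big(\cdot,\bigcup_tP_{4t+1}\Big)\Big\}.$$
Then $\sigma=0$ on $P_{4t}$, and $\psi$ is constant on $P_{4t+1}$ and on $P_{4t+3}$. On $P_{4t+2}$ we have $\sigma=\rho$, while $\psi$ passes from $0$ to $\rho$. Lemma 2.1 gives
$$\operatorname{Fill}(\Gamma_{n_0n_{4N}})\ge N\rho^2-\rho\operatorname{diam}C\qquad\text{for all }N.$$
This contradicts the boundedness of the filling areas. □

## 3 Subgradient explicit iterative algorithm for 2-trace monotone *EP*

We consider the iteration of [5] with constant parameters.

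> **Algorithm 1** Inertial subgradient extragradient algorithm
>
> **Initialization:** Choose $x_{-1}=x_0\in C$, $\lambda>0$ and $\alpha\in[0,1/4]$.
>
> **Step 1:** Put $w_n=x_n+\alpha(x_n-x_{n-1})$ and compute
> $$y_n=\arg\min\{\lambda f(w_n,y)+\tfrac12\|w_n-y\|^2:y\in C\}.$$
>
> **Step 2:** Take $\upsilon_n\in\partial f(w_n,\cdot)(y_n)$ such that $w_n-\lambda\upsilon_n-y_n\in N_C(y_n)$. Put $H_n=\{z:\langle w_n-\lambda\upsilon_n-y_n,z-y_n\rangle\le0\}$ and compute
> $$x_{n+1}=\arg\min\{\lambda f(y_n,y)+\tfrac12\|w_n-y\|^2:y\in H_n\}.$$

*Remark 3.1* The vector $\upsilon_n$ exists by the optimality condition of Step 1. The analysis is unchanged if $H_n$ is replaced by $C$. By (1), the step-size rule of [5] with parameter $\mu$ never changes an initial step $\lambda_0\le\mu/L$. For such steps, Algorithm 1 therefore covers both algorithms of [5], with constant inertia and the above initialization.

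Throughout this section Assumption 2.1 holds and $h:=\lambda L\le1/(4\kappa)$. The symbols $\lesssim$ and $O(\cdot)$ hide only absolute constants. Set $y_{-2}=y_{-1}=x_0$ and$$d_n=y_n-y_{n-1},\qquad\Delta_n=d_{n+1}-d_n,\qquad r_n=w_n-y_n,$$
with $d_n=r_n=0$ for $n<0$. Define
$$\delta_n^2=\sum_{|k-n|\le3}(\|d_k\|^2+\|r_k\|^2).$$

**Lemma 3.1** *For $n\ge0$ there is $a_n\in F(y_n)+\partial G(y_n)$ such that*
$$\operatorname{res}(y_n)\le\|a_n\|\le(\lambda^{-1}+L)\|r_n\|,\qquad\lambda a_n=\alpha d_{n-1}-d_n+b_n, \tag{6}$$
*where $\|b_n\|\le2h(\|r_n\|+\|r_{n-1}\|+\|r_{n-2}\|)$. Moreover, $\|x_{n+1}-y_n\|\le h\|r_n\|$ and $\delta_n\lesssim D$.*

*Proof* Put $a_n=\lambda^{-1}r_n-\nabla_2\varphi(w_n,y_n)+F(y_n)$. Step 1 gives $a_n-F(y_n)\in\partial G(y_n)$, and $(A_2)$ gives $\|\lambda a_n-r_n\|\le h\|r_n\|$. By convexity, $f(y_n,z)\ge\langle a_n,z-y_n\rangle$ for $z\in C$. This proves the inequalities in (6), in fact for every $\lambda>0$.

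Let $J_n$ be the proximal map of $\lambda g+\iota_{H_n}$. By the choice of $H_n$,
$$y_n=J_n(w_n-\lambda\nabla_2\varphi(w_n,y_n)),\qquad x_{n+1}=J_n(w_n-\lambda\nabla_2\varphi(y_n,x_{n+1})).$$
Thus $e_n:=x_{n+1}-y_n$ satisfies $\|e_n\|\le h\max\{\|r_n\|,\|e_n\|\}$, and so $\|e_n\|\le h\|r_n\|$. With $e_{-1}=e_{-2}=0$,
$$r_n=\alpha d_{n-1}-d_n+(1+\alpha)e_{n-1}-\alpha e_{n-2}. \tag{7}$$
This gives the identity in (6) and the bound on $b_n$. Since $\|d_n\|\le D$ and $h\le1/4$, induction in (7) gives $\|r_n\|\le2D$. □

For the next three lemmas, fix $0\le i<j$ and write
$$E=\sum_{n=i}^j\delta_n^2,\qquad B=\delta_i^2+\delta_j^2,\qquad\ell=\|y_i-y_j\|,\qquad A=\operatorname{Fill}(\Gamma_{ij}),$$
$$Q=\sqrt h\,(E+\ell^2)+\sqrt{EB}+\ell^{3/2}B^{1/4}.$$
Since $B\le E$, Young's inequality gives
$$\sqrt{E(hE+B)}+hE+h\ell^2+\ell\sqrt B+B\lesssim Q. \tag{8}$$
Let $\Phi$ be the map of Lemma 2.3 with $\tau=\lambda/(1-\alpha)\le\gamma/L^2$, and put $\zeta_n=\Phi(y_n)-y_{n+1}$.

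**Lemma 3.2** *We have $\|\zeta_n\|\lesssim\delta_n$ and*
$$\sum_{n=i}^j(\|\Delta_n\|^2+\|\zeta_n\|^2)\lesssim hE+B .$$

*Proof* Monotonicity of $\partial G$ gives $\langle a_{n+1}-a_n,d_{n+1}\rangle\ge-L\|d_{n+1}\|^2$. By (6), this becomes
$$\langle\Delta_n-\alpha\Delta_{n-1},d_{n+1}\rangle\lesssim h\delta_n^2.$$
Furthermore,
$$2\langle\Delta_n,d_{n+1}\rangle=\|d_{n+1}\|^2-\|d_n\|^2+\|\Delta_n\|^2,$$
$$2\langle\Delta_{n-1},d_{n+1}\rangle\le\|d_n\|^2-\|d_{n-1}\|^2+2\|\Delta_{n-1}\|^2+\|\Delta_n\|^2 .$$
Summing over $i\le n\le j$ yields $(1-3\alpha)\sum\|\Delta_n\|^2\lesssim hE+B$, and $1-3\alpha\ge1/4$.

Next, $y_{n+1}=\operatorname{prox}_{\tau G}(y_{n+1}+\tau a_{n+1}-\tau F(y_{n+1}))$. By (6), this reads
$$y_{n+1}=\operatorname{prox}_{\tau G}\Big(y_n-\tau F(y_{n+1})+\frac{b_{n+1}-\alpha\Delta_n}{1-\alpha}\Big).$$
Hence $\|\zeta_n\|\lesssim\|\Delta_n\|+h\delta_n$, which gives both remaining bounds. □

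The polygon $\Gamma_{ij}$ is almost invariant under $\Phi$, while $\Phi$ contracts filling areas. The next lemma compares these two effects.

**Lemma 3.3** *We have $\lambda\gamma A\lesssim Q$.*

*Proof* Write $\Gamma=\Gamma_{ij}$ and $\Lambda=1+\tau L$. By subadditivity and Lemma 2.3,
$$\tau\gamma A\le\sup_N\operatorname{Fill}(\Phi_N\Gamma-\Phi_1\Gamma)+\operatorname{Fill}(\Phi_1\Gamma-\Gamma_{i+1,j+1})+\operatorname{Fill}(\Gamma_{i+1,j+1}-\Gamma). \tag{9}$$

For the first term, we apply Lemma 2.2(i) to each side. The line $\Phi_N[y_{n-1},y_n]$ has length at most $\rho_n=\Lambda\|d_n\|$. Its endpoints are at distance $c_n=\|d_{n+1}+\zeta_n-\zeta_{n-1}\|$, so
$$c_n^2\ge\|d_{n+1}\|^2+2\big(\langle d_{n+1},\zeta_n\rangle-\langle d_n,\zeta_{n-1}\rangle\big)-2\langle\Delta_n,\zeta_{n-1}\rangle .$$
Telescoping and Lemma 3.2 give
$$\sum_{n=i+1}^j(\rho_n^2-c_n^2)\lesssim hE+B.$$
By the Cauchy–Schwarz inequality, these sides contribute $O(\sqrt{E(hE+B)})$.

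The image of the closing side has length at most $\Lambda\ell$. Since $\|\Phi(y_n)-y_n\|\lesssim\delta_n$, its endpoints are at distance at least $\ell-O(\sqrt B)$. It therefore contributes
$$O\Big(\ell\sqrt{h\ell^2+\ell\sqrt B}\Big)=O(Q).$$

By Lemmas 2.2(ii) and 3.2, the second term of (9) is
$$O\big(\sqrt{E(hE+B)}+\ell\sqrt B+B\big).$$
The chain in the third term is the quadrilateral $y_i,y_j,y_{j+1},y_{i+1}$, whose filling area is $O(\ell\sqrt B+B)$. Now use (8) and $\tau\ge\lambda$. □

**Lemma 3.4** *We have $E\lesssim hA+Q$.*

*Proof* Let $\omega$ denote the line integral of $F$. For $x\in C$, $a\in F(y)+\partial G(y)$ and $y\in C$, the subgradient inequality and the Lipschitz property give
$$\langle a,x-y\rangle\le G(x)-G(y)+\omega[y,x]+\tfrac L2\|x-y\|^2 .$$
Apply this with $(y,x)=(y_n,y_{n-1})$ for $i<n\le j$, and with $(y,x)=(y_i,y_j)$. On adding, the values of $G$ cancel and the line integrals sum to $-\omega(\Gamma_{ij})$. Lemma 2.1 therefore gives
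$$-\sum_{n=i+1}^j\langle a_n,d_n\rangle\le2LA+\|a_i\|\ell+\tfrac L2(E+\ell^2).$$
By (6), we have $\lambda\|a_i\|\le2\sqrt B$ and
$$-\lambda\sum_{n=i+1}^j\langle a_n,d_n\rangle\ge\tfrac34\sum_{n=i+1}^j\|d_n\|^2-O(hE+B).$$
Thus $\sum_{n=i+1}^j\|d_n\|^2\lesssim hA+Q$. Finally, (7) implies
$$E\lesssim\sum_{n=i+1}^j\|d_n\|^2+h^2E+B,$$
and (8) completes the proof. □

We can now prove the main convergence result.

**Theorem 3.1** *There are absolute constants $c_0,K_0>0$ with the following property. Let Assumption 2.1 hold and let $0<\lambda\le c_0\gamma^2/L^3$. Then* (*EP*) *has a solution, and the sequences $\{x_n\}$, $\{w_n\}$ and $\{y_n\}$ of Algorithm 1 converge strongly to one. Moreover,*
$$\sum_{n=0}^\infty\|w_n-y_n\|^2\le K_0\kappa^4D^2,\qquad\min_{n<N}\operatorname{res}(y_n)\le\frac{2\sqrt{K_0}\,\kappa^2D}{\lambda\sqrt N}. \tag{10}$$

*Proof* Since $h=\kappa\lambda\gamma$, Lemmas 3.3 and 3.4 give an absolute constant $K_1$ with $E+hA\le K_1\kappa Q$. Take $c_0=\min\{1/4,(4K_1)^{-2}\}$. Then $h\le1/(4\kappa)$ and $K_1\kappa\sqrt h\le1/4$. Young's inequality gives
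$$K_1\kappa\sqrt{EB}\le\tfrac14E+K_1^2\kappa^2B,\qquad\kappa\ell^{3/2}B^{1/4}\le\ell^2+\kappa^4B .$$
Absorbing the terms in $E$, we find that, for all $i<j$,
$$\sum_{n=i}^j\delta_n^2+h\operatorname{Fill}(\Gamma_{ij})\lesssim\|y_i-y_j\|^2+\kappa^4(\delta_i^2+\delta_j^2). \tag{11}$$
The right side is $O(\kappa^4D^2)$ by Lemma 3.1. This proves the first bound in (10), and (6) gives the second.

Inequality (11) also implies (2) for some $K$. By Lemma 2.4, $y_n\to p\in C$. Since $r_n\to0$, Lemma 3.1 shows that $w_n\to p$, $x_n\to p$ and $a_n\to0$. The bifunction is continuous by $(A_1)$ and $(A_2)$. Passing to the limit in $f(y_n,z)\ge\langle a_n,z-y_n\rangle$ gives $f(p,z)\ge0$ for every $z\in C$. □

The existence statement extends that of Banach's contraction principle on such sets.

**Corollary 3.1** *Let $C$ be bounded and let $T:C\to C$ be Lipschitz. Suppose that, for some $q<1$ and on every plane, the tangential derivative of $T\circ P_C$ has trace at most $2q$ almost everywhere in $C$. Then $T$ has a fixed point.*

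*Proof* Apply Theorem 3.1 to $f(x,y)=\langle x-TP_Cx,y-x\rangle$, and take $z=Tp$ in Definition 2.1. □

## 4 Modified explicit iterative algorithms

The first modification removes the need for a positive modulus.

**Theorem 4.1** *Let $(A_1)$ and $(A_2)$ hold, and let $F$ be 2-trace monotone on $C$ with modulus zero. Given $0<\varepsilon\le LD$, put $\gamma=\varepsilon/(2D)$. Apply Algorithm 1, with $\lambda=c_0\gamma^2/(2L)^3$, to*
$$f(x,y)+\gamma\langle x-x_0,y-x\rangle.$$
*Within $O((LD/\varepsilon)^{10})$ iterations it produces a point whose residual for $f$ is at most $\varepsilon$.*

*Proof* The new bifunction satisfies Assumption 2.1 with constants $2L$ and $\gamma$, so that $\kappa=4LD/\varepsilon$. The two residuals differ by at most $\gamma D=\varepsilon/2$. By (10), the regularized residual falls to $\varepsilon/2$ within $O(\kappa^4D^2/(\lambda\varepsilon)^2)=O(\kappa^{10})$ iterations. □

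We have not tried to optimize the exponent. The second modification needs neither a line search nor knowledge of $L$, $\gamma$ or $D$.

> **Algorithm 2** Restarted explicit algorithm
>
> Choose $\lambda_0>0$. In stage $t=0,1,\dots$, run Algorithm 1 with $\lambda=2^{-t}\lambda_0$. When the sum of $\|w_n-y_n\|^2$ over the stage exceeds $2^t$, start stage $t+1$ from the current $y_n$.

**Theorem 4.2** *Under Assumption 2.1, Algorithm 2 restarts only finitely often, and $\sum_n\operatorname{res}(y_n)^2<\infty$ over its last stage.*

*Proof* By (10), a stage never ends if $2^{-t}\lambda_0\le c_0\gamma^2/L^3$ and $2^t\ge K_0\kappa^4D^2$. In the last stage $\sum\|r_n\|^2<\infty$, and the inequalities in (6) hold for every step-size. □

*Remark 4.1* The last stage may use a step larger than Theorem 3.1 allows. For Algorithm 2 we therefore claim convergence of the residual only.

## 5 Lower bound for 3-trace monotone *EP*

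In this section $C$ is the ball of radius $6$ centered at the origin, and $f(x,y)=\langle F(x),y-x\rangle$. Evaluating $F(x)$ reveals the whole function $f(x,\cdot)$. The lower bound therefore applies to all algorithms that access $f$ through subproblems like those of Sect. 3.

Let $e_1,e_2,\dots$ now denote the standard basis of $\ell^2$. Following [21], consider the fan
$$W=\bigcup_{n\ge1}W_n,\qquad W_n=\{se_n+te_{n+1}:s,t\ge0\}.$$
For a bounded sequence $\xi$ and $\theta\ge0$, define
$$R_\theta(\xi)_n=\Big[\xi_n-\max\Big\{\theta,\sup_{|m-n|\ge2}\xi_m\Big\}\Big]_+ .$$
Two nonadjacent coordinates cannot both be positive, so $R_\theta(\xi)\in W$. Also, $R_0$ is the identity on $W$. Since $R_\theta(\xi)-R_{\theta'}(\xi')$ has at most four nonzero entries,
$$\|R_\theta(\xi)-R_{\theta'}(\xi')\|\le4\|\xi-\xi'\|_\infty+2|\theta-\theta'|. \tag{12}$$

Define linear maps by $Se_n=e_{n+1}$, $S^-e_1=e_1$ and $S^-e_n=e_{n-1}$ for $n\ge2$. Put
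$$V_0(z)=e_1,\quad V_1(z)=S^-z,\quad V_2(z)=z,\quad V_3(z)=Sz,\quad V_4(z)=-z .$$
Let $V=(1-t)V_k+tV_{k+1}$ when $\|z\|=k+t$ with $k\in\{0,1,2,3\}$ and $t\in[0,1)$. Let $V=V_4$ when $\|z\|\ge4$.

The map $V$ is Lipschitz. Fix $\eta\in(0,1/4]$ so small that $\Psi=I+\eta V$ is $1.003$-Lipschitz. For $z\in W$, the vector $\Psi(z)$ has at most five nonzero entries, and
$$\|\Psi(z)\|\le\max\{5,(1-\eta)\|z\|\}. \tag{13}$$

**Lemma 5.1** *We have $\nu:=\inf_{z\in W}\|R_0(\Psi(z))-z\|>0$.*

*Proof* Put $y=\Psi(z)$. We first show that $R_0(y)\ne z$.

*Case $\|z\|<1$.* Here $y_1>z_1$. If $z\in W_1$, then $y\in W_1$ and $R_0(y)=y\ne z$. Otherwise, the last index $q$ in the support of $z$ is at least $3$. Then $R_0(y)_q\le[z_q-y_1]_+<z_q$.

*Case $1\le\|z\|<2$.* If $z$ has one nonzero entry, then $y\in W$ and $y\ne z$. If its support is $\{p,p+1\}$, then $y$ is supported in $\{p-1,p,p+1\}$. Hence $R_0(y)_p=y_p>z_p$.

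*Case $\|z\|\ge2$.* Here $V(z)=\beta z+\beta'Sz$ with $|\beta|\le1$, $\beta'\ge0$ and $(\beta,\beta')\ne(0,0)$. If $\beta'=0$ or $z$ has one nonzero entry, then again $y\in W$ and $y\ne z$. Otherwise, let $\{p,p+1\}$ be the support of $z$. The equation $R_0(y)=z$ would give
$$\beta z_{p+1}+\beta'z_p=0,\qquad\beta z_p=\beta'z_{p+1}.$$
The first equality forces $\beta<0$ and the second forces $\beta>0$, which is impossible.

The function $\|R_0(\Psi(z))-z\|$ is thus continuous and positive on each compact set $W_n\cap\{\|z\|\le4\}$. For $n\ge5$, its values there do not depend on $n$. For $\|z\|\ge4$ it equals $\eta\|z\|$. □

**Theorem 5.1** *There are absolute constants $\varepsilon_0,c>0$ for which the following hold. Call $F$ admissible if it is $6$-Lipschitz and 3-trace monotone on $C$ with modulus $1/20$.*

(i) *On $\ell^2$ there is an admissible $F$ with $\operatorname{res}(x)\ge\varepsilon_0$ for all $x\in C$.*

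(ii) *Let $d$ be sufficiently large. For every randomized algorithm that makes at most $e^{cd}$ operator evaluations in $\mathbb R^d$ and returns a point of $C$, there is an admissible $F$ for which the output has residual at least $\varepsilon_0$ with probability at least $1/2$.*

*Proof* Let $\theta=\nu/8$. Let $\mu>0$ be a sufficiently small absolute constant. Take unit vectors $u_1,\dots,u_N$ with $|\langle u_m,u_n\rangle|\le\mu$ for $m\ne n$. For (i), take instead an infinite orthonormal basis and $N=\infty$.

Set $\xi(x)_n=\langle P_Cx,u_n\rangle$ for $n<N$, and $\xi(x)_n=0$ otherwise. Define
$$z(x)=R_\theta(\xi(x)),\qquad T(x)=\sum_n\Psi(z(x))_nu_n,\qquad F=I-T .$$
For vectors $s$ with at most ten nonzero entries, $\|\sum s_nu_n\|^2\le(1+9\mu)\|s\|^2$. Also $\|z(x)\|\le6\sqrt{1+\mu}$. By (13), $T$ maps into $C$ when $\mu$ is small.

*Admissibility.* We have $\|Tx-Tx'\|\le\beta\|z(x)-z(x')\|$, where $\beta=1.003\sqrt{1+9\mu}$. We choose $\mu$ so that $\beta\sqrt{1+\mu}\le1.005$. By (12), $F$ is $6$-Lipschitz.

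Restrict $z$ and $T$ to a three-dimensional affine subspace, and take a point where both are differentiable. Each coordinate of $z$ is nonnegative and $\sqrt{2+2\mu}$-Lipschitz. At most two coordinates are positive at this point, and the others have zero derivative. Thus $Dz$ has rank at most two and Hilbert–Schmidt norm at most $2\sqrt{1+\mu}$.

Since $\|DT\,v\|\le\beta\|Dz\,v\|$, the tangential trace of $DT$ is at most
$$\sqrt2\cdot2\beta\sqrt{1+\mu}\le2.85.$$
The trace of $DF$ is therefore at least $3/20$.

*Residual.* Let $x\in C$. If $N$ is finite, suppose that $z(x)_{N-1}=0$. Then $\Psi(z(x))$ is supported on indices below $N$, and
$$\|\xi(Tx)-\Psi(z(x))\|_\infty\lesssim\mu.$$
Lemma 5.1 and (12) give
$$\nu\le\|R_0(\Psi(z(x)))-R_\theta(\xi(x))\|\le4\|x-Tx\|+2\theta+O(\mu).$$
Testing Definition 2.1 at the point $Tx$, we obtain, for small $\mu$,
$$\operatorname{res}(x)\ge\|x-Tx\|\ge\varepsilon_0:=\nu/8. \tag{14}$$
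This proves (i).

*Hiding the fan.* Let $N=\lfloor e^{cd}\rfloor+2$, and draw the $u_n$ independently and uniformly from the unit sphere of $\mathbb R^d$. Let $F_t$ be the operator above built from $u_1,\dots,u_t$ only. Treat the output as one more query, so that there are at most $N-1$ queries.

Simulate the algorithm by answering its $t$th query $q_t$ with $F_t(q_t)$. Then $q_t$ is independent of $u_t,\dots,u_N$. For a fixed unit vector $v$, the spherical cap estimate gives
$$\Pr(\langle v,u_m\rangle>s)\le e^{-ds^2/2}.$$
Hence, except with probability at most
$$N^2\big(2e^{-d\mu^2/2}+e^{-d\theta^2/72}\big),$$
the vectors have the required pairwise inner products, and $\langle P_Cq_t,u_m\rangle\le\theta$ for all $m\ge t$. For small $c$ and large $d$, this probability is below $1/2$.

Replacing an entry that is at most $\theta$ by zero does not change $R_\theta$. On the good event we thus have $F_t(q_t)=F_N(q_t)$ for all $t$, so the simulation coincides with the run on $F_N$. The output also satisfies $z(x)_{N-1}=0$, so (14) applies to it. Averaging over the vectors yields a fixed admissible operator with the property in (ii). □

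## 6 Equilibrium models

In the examples we take $\varphi(x,y)=\langle F(P_Cx),y-x\rangle$, where $F$ is $C^1$ and $C$ is a compact convex body.

### 6.1 Duopoly with arbitrary interaction

Let two firms choose scalar outputs and have $C^2$ profits $\pi_1,\pi_2$, with $\partial_{jj}\pi_j\le-\gamma<0$ on $C$. The operator $F=-(\partial_1\pi_1,\partial_2\pi_2)$ has trace at least $2\gamma$, whatever the cross derivatives are. Theorem 3.1 therefore applies, also with additional nonsmooth convex costs in $g$. The limit is a Nash equilibrium if $C$ is a product set, and a variational equilibrium under joint constraints.

### 6.2 Nash–Cournot model with firm-specific prices

The oligopoly of [5] gives each of $m$ firms its own affine price $p_j(s)$, where $s=\sum_jx_j$. We allow $C^2$ prices and convex costs. Then $F_j(x)=-p_j(s)-x_jp_j'(s)$, and
$$DF=\operatorname{diag}(\beta)+\chi\mathbf 1^T,\qquad\beta_j=-p_j'(s),\qquad\chi_j=\beta_j-x_jp_j''(s).$$
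The symmetric part of $\chi\mathbf 1^T$ has at most one negative eigenvalue. It equals $-\sigma$, where
$$\sigma=\tfrac12\Big(\sqrt m\,\|\chi\|-\sum_j\chi_j\Big).$$
Hence Theorem 3.1 applies if $\sigma<2\min_j\beta_j$ on $C$. The same estimate gives monotonicity only for $\sigma\le\min_j\beta_j$.

### 6.3 A two-dimensional *EP* without any Minty-type solution

On $C=[-1,1]^2$, let
$$F(x)=(x_1^3-x_1+x_2,\ 2x_2-x_1).$$
The trace of $DF$ is $3x_1^2+1$, so $(A_3)$ holds with $\gamma=1/2$. The Jacobian is not symmetric. There are three nondegenerate zeros, namely $0$ and $\pm(1/\sqrt2,1/\sqrt8)$.

Given any $p\in C$, choose a zero $z\ne p$. The inverse function theorem gives points $x_t\to z$ with $F(x_t)=t(p-z)$ as $t\downarrow0$. Then
$$\langle F(x_t),x_t-p\rangle=-t\|z-p\|^2+o(t),\qquad\|F(x_t)\|^2=O(t^2).$$
So the weak Minty inequality $\langle F(x),x-p\rangle\ge-\rho\|F(x)\|^2$ fails for every $p$ and every $\rho\ge0$. In particular, $F$ is not pseudomonotone. Nevertheless, with a small step-size, Algorithm 1 converges from every starting point in $C$.

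## 7 Conclusion

For the bifunctions of Assumption 2.1, a positive trace on planes can replace pseudomonotonicity and weak continuity in the analysis of explicit extragradient algorithms. With small constant steps it gives the existence of a solution, strong convergence and a dimension-free residual rate. A positive trace on three-dimensional planes guarantees neither existence in Hilbert space nor subexponential complexity in $\mathbb R^d$. Two questions are left open: the largest admissible step-size, and the optimal complexity exponent when the modulus is zero.
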